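# Ordination of Microbial Communities under Arbitrary Species Abundances

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based ordination describes each microbial distribution as a common sequence of species abundances, perturbed by random sample-specific scores. Biological samples are then plotted according to the dependence between their scores. We determine when this dependence can be learned from a single table of counts, with no assumption on the abundances. For general score models, a parameter can be estimated consistently under every abundance sequence if and only if it is identified by the spectral measure of each order $\beta\in[0,1)$. Power laws and their Dirichlet limit are therefore the only obstruction. For the Gaussian ordination model of Ren, Bacallado, Favaro, Holmes and Trippa, we show that the Dirichlet process posterior can conclude that identical communities are opposite. We then construct confidence intervals for the similarity of two samples that are valid for all abundances and all sequencing depths. Their squared length is at most of the order of the reciprocal of the effective number of shared species. This rate is optimal for each abundance sequence separately, even among procedures that know the sequence. The intervals give simultaneous confidence regions in ordination plots.

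## 1 Introduction

Sequencing studies summarize each biological sample by read counts of Operational Taxonomic Units (OTUs). The first analysis of the resulting table is usually an ordination, a low dimensional map in which similar samples lie close together. Two features of the data make such maps difficult to trust. Sequencing depths vary widely, and the communities have a long tail of rare OTUs whose shape is unknown. The common remedy of rarefying all samples to one depth discards data (McMurdie and Holmes, 2014).

Ren et al. (2017) turned ordination into an estimation problem. In their model the weight of an OTU in a sample is its overall abundance multiplied by a function of a Gaussian score. The map displays the correlation matrix $S$ of the scores, and a nonparametric prior on the abundances supplies credible regions. Their simulations suggest that $S$ is recovered, that recovery tolerates a wrong link function, and that additional reads soon stop helping. The product of abundances and scores also defines compound random measures (Griffin and Leisen, 2017). For all these models one would like to know which features of the dependence are determined by the data, and how precisely.

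To our knowledge, earlier theory does not answer this question. Ren et al. (2020) prove that $S$ is identifiable from the exact probabilities of an indexed list of OTUs. In a real table, however, the scores themselves decide which OTUs appear. Catalano et al. (2024) and Franzolini et al. (2025) quantify the dependence encoded in a prior. Franssen and van der Vaart (2022) and Balocchi et al. (2022) estimate prior parameters from one community with regularly varying abundances. Chao et al. (2005) and Jiao et al. (2018) estimate dissimilarities between two fixed distributions, and Huang et al. (2026) study linear surrogates of computed principal coordinates. These targets differ from the latent dependence.

This paper contains two main results. The first characterizes the parameters that can be learned under every abundance sequence, in parametric and nonparametric score models. A parameter has this property exactly when it can be learned under each of the generalized Gamma priors of Ren et al. (2017). The second result gives the optimal accuracy for each entry of $S$, up to constants, for every abundance sequence and every set of depths. One explicit procedure attains this accuracy and comes with finite sample confidence intervals.

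Several ingredients have precedents. A Poisson series with power law weights depends on its marks only through a spectral measure; this classical fact (see Molchanov et al., 2014) underlies the necessity half of our characterization. Jacobsen et al. (2009) use Mellin transforms for related inverse problems in regular variation. We remove the abundances with a multiplicative version of the cross-relation used in blind deconvolution (Xu et al., 1995). The resulting equations are an instance of functional differencing (Bonhomme, 2012). Comparing samples at matched values of a diversity statistic is in the spirit of Chao and Jost (2012).

Section 2 defines the model and characterizes the learnable parameters. Section 3 examines the Dirichlet process posterior, introduces the new estimator and establishes its optimality. Section 4 derives confidence regions for ordination plots, and Section 5 draws consequences for sequencing depth. Section 6 concludes. Proofs are in Appendices S1–S5.

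## 2 Probability Model

### 2.1 Abundances and scores

An *abundance sequence* is any sequence $\sigma_1\ge\sigma_2\ge\dots>0$ with sum one. There are $J\ge2$ biological samples. The score vectors $W_i=(W_{i1},\dots,W_{iJ})\in[0,\infty)^J$ are independent with a common law $F$. The microbial distribution of sample $j$ gives OTU $i$ the probability

$$
P^j_i=\frac{\sigma_iW_{ij}}{M_j},\qquad M_j=\sum_{i\ge1}\sigma_iW_{ij}. \tag{1}
$$

Given the scores, the columns $(n_{ij})_{i\ge1}$ are independent multinomial vectors with depths $n_j\ge1$ and probabilities $P^j$. We observe the *table*, the unordered collection of nonzero rows. As in Ren et al. (2017), the names of the OTUs carry no information about their index $i$. Unless a prior is specified, $\sigma$ is fixed and probabilities refer to the scores and the reads.

The *Gaussian model* is

$$
W_{ij}=(Q_{ij}^+)^2,\qquad Q_i\sim N(0,S), \tag{2}
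$$

where $S$ is a correlation matrix and $x^+=\max(x,0)$. Ren et al. (2017) let $S$ be the correlation matrix of the variables $\langle X_i,Y^j\rangle+\epsilon_{ij}$, with standard normal $X_i,\epsilon_{ij}$ and sample vectors $Y^j$. They draw the abundances, up to normalization, from a Poisson process with intensity

$$
\nu_{\alpha,\beta}(d\sigma)=\alpha\,\sigma^{-1-\beta}(1-\sigma)^{\beta-1/2}\,d\sigma,\qquad 0<\sigma<1, \tag{3}
$$

where $\alpha>0$ and $0\le\beta<1$. Each $P^j$ is then a normalized generalized Gamma process, and a Dirichlet process when $\beta=0$.

### 2.2 Learnable parameters

Write $W=(W_1,\dots,W_J)$ for a generic score vector and $|W|=\sum_jW_j$. Products of vectors are taken coordinatewise. We consider score laws with

$$
P(W_j>0)>0\ \text{ for all }j,\qquad E|W|^2<\infty,\qquad E\big[\,\big|\log|W|\big|\,;W\ne0\big]<\infty .
$$

A *score model* is a weakly continuous family $(F_\theta)$ of such laws, indexed by a metric space $\Theta$ that is a countable union of compact sets. A *parameter* is a continuous map $\psi$ from $\Theta$ to a metric space.

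Consider a sequence of tables drawn from the same $P^1,\dots,P^J$, in which the $n$th table has all depths at least $n$. We call $\psi$ *learnable* if one function of the table converges almost surely to $\psi(\theta)$, for every such sequence, every $\theta$ and every abundance sequence.

The *spectral measure* of order $\beta$ is the probability measure on the simplex

$$
\Lambda_\beta(F)(A)=\frac{E\big[|W|^\beta\,\mathbb I(W/|W|\in A);\,W\neq0\big]}{E\big[|W|^\beta;\,W\ne0\big]} .
$$

Write $F\sim_\beta F'$ if, for $W\sim F$ and some $b\in(0,\infty)^J$, the law of $bW$ has spectral measure $\Lambda_\beta(F')$.

**Theorem 1.** *For any score model and parameter $\psi$, the following statements are equivalent.*

*(i) $\psi$ is learnable.*

*(ii) For each $\beta\in[0,1)$, some estimator converges in probability to $\psi(\theta)$, for all $\theta$ and $\alpha$, when the abundances are drawn from $\nu_{\alpha,\beta}$.*

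*(iii) $\psi(\theta)=\psi(\theta')$ whenever $F_\theta\sim_\beta F_{\theta'}$ for some $\beta\in[0,1)$.*

The proof is in Appendix S1. Under a power law, an OTU with score $W$ enters the table at a rate proportional to $|W|^\beta$, and this selection bias persists at every depth. An arbitrary abundance sequence need not have a tail index, and its selection bias may oscillate indefinitely. Theorem 1 shows that such sequences create no further ambiguity. The reason is that the series $\sum_i\sigma_i^z$ must be singular at the real point of its line of convergence.

Condition (iii) involves only the score laws and is often easy to check.

**Proposition 1.** *In (a) and (b), let $Q\sim N(0,S)$ with $|S_{jk}|<1$ for $j\ne k$.*

*(a) If $W_j=(Q_j^+)^a$ with $a>0$ unknown, then $(a,S)$ is learnable.*

*(b) Let $W_j=h(Q_j)$, where the unknown link $h$ is nondecreasing, vanishes on $(-\infty,0]$, and satisfies $E[h(Q_1)^2+|\log h(Q_1)|;\,Q_1>0]<\infty$. On the set of matrices whose entries $S_{jk}$, $j<k$, are distinct and nonzero, the signs and the ranking of these entries are learnable.*

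*(c) If $W_j=e^{Q_j}$ with $Q$ an arbitrary Gaussian vector, a parameter is learnable if and only if it depends only on the variances $\operatorname{var}(Q_j-Q_k)$.*

*(d) If $\Theta$ consists of all laws with compact support in $(0,\infty)^J$, with the weak topology, only constant parameters are learnable.*

Part (a) covers the alternative links simulated by Ren et al. (2017). By part (b), the input to nonmetric multidimensional scaling can be learned when both the link and the abundances are unknown. Part (d) shows that some model for the scores is indispensable.

## 3 Posterior Analysis

From now on we work in the Gaussian model (2). Although $S$ is learnable, the posterior under a fixed abundance prior need not learn it.

**Proposition 2.** *Let $J=2$. Give the abundances the prior $\nu_{\alpha,0}$, and give $S_{12}$ an independent prior with full support on $(-1,1)$. Generate the data with $n_1=n_2=n$, with $\sigma_i\propto1/\{i\log^2(i+1)\}$, and with any true correlation in $[-1,1]$. Then for every $\eta>0$ the posterior probability of $\{S_{12}\ge-1+\eta\}$ tends to zero in probability.*

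The conclusion holds even when $P^1=P^2$. The example is extreme, since most observed OTUs are singletons. It shows that credible regions under this prior cannot have a coverage guarantee over all abundances. We now construct regions that do.

### 3.1 Abundance-free estimates of similarity

The idea is to compare the OTUs shared by two samples with the OTUs shared by two halves of one sample. A suitable random thinning makes the two halves behave, in expectation, like samples with any prescribed correlation. This identity holds for each OTU, whatever its abundance.

For $x\in[0,\infty]$, $a,b\in[0,1]$ and $\rho\in[-1,1]$, define

$$
\operatorname{arc}(x)=\frac2\pi\arccos\sqrt{x\wedge1},\qquad
\omega_\rho(a,b)=\min\Big\{a,\ b,\ \Big(\frac{a+b}2-\frac{\arccos\rho}{\pi}\Big)^+\Big\}.
$$

The function $\omega$ is nondecreasing in $a$, $b$ and $\rho$. For a pair of samples $j\neq k$ the procedure has three steps.

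[Step 1] For each sample $l$, draw $\xi_l$ with $-\log\xi_l$ uniform on $(0,1)$. Assign each read to one of two halves by a fair coin, and give it an independent mark uniform on $(0,1/\xi_l)$. Let $\tau_{il}$ and $\tau'_{il}$ be the smallest marks of OTU $i$ in the two halves, with value $\infty$ if there is no such read. Put $a_{il}=\operatorname{arc}(\tau_{il})$ and $b_{il}(s)=\operatorname{arc}(\tau'_{il}/s)$, with $b_{il}(0)=0$.

[Step 2] For $s=(s_j,s_k)\in[0,1]^2$, compute smoothed counts of the OTUs present, shared between samples, and shared within samples:

$$
\begin{aligned}
K_l(s_l)&=\sum_ib_{il}(s_l),\\
X(s)&=\tfrac12\sum_i\big\{\omega_1(a_{ij},b_{ik}(s_k))+\omega_1(a_{ik},b_{ij}(s_j))\big\},\\
H_\rho(s)&=\tfrac12\sum_i\big\{\omega_\rho(a_{ij},b_{ij}(s_j))+\omega_\rho(a_{ik},b_{ik}(s_k))\big\}.
\end{aligned}
$$

[Step 3] Set

$$
\Delta(\rho)=\min_{\max(s_j,s_k)=1}\ \max\Big\{\big|\sqrt{K_j(s_j)}-\sqrt{K_k(s_k)}\big|,\ \big|\sqrt{X(s)}-\sqrt{H_\rho(s)}\big|\Big\}.
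$$

Let $\hat S_{jk}$ be the smallest minimizer of this continuous function. Let $\mathcal C_{jk}(z)$ be the smallest interval containing $\hat S_{jk}$ and all $\rho$ with $\Delta(\rho)\le z$.

The accuracy is governed by

$$
R_{jk}=\sum_i(1\wedge n_j\sigma_i)(1\wedge n_k\sigma_i),\qquad R_j=\sum_i(1\wedge n_j\sigma_i). \tag{4}
$$

These are the effective numbers of OTUs shared by samples $j$ and $k$, and present in sample $j$. The procedure does not need to know them. Below, $C_\eta$ and $c_\eta$ are positive constants that depend only on $\eta$.

**Theorem 2.** *The following statements hold for every abundance sequence, all depths and every $z\ge1$.*

*(a) For every correlation matrix $S$,*
$$P\{S_{jk}\notin\mathcal C_{jk}(z)\}\le3\cdot10^4\,e^{-z^2/8}.$$

*(b) If $|S_{jk}|\le1-\eta$, then*
$$E\sup_{\rho\in\mathcal C_{jk}(z)}(\rho-S_{jk})^2\le \frac{C_\eta z^2}{R_{jk}},\qquad\text{and in particular}\qquad E(\hat S_{jk}-S_{jk})^2\le \frac{C_\eta}{R_{jk}}.$$

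*(c) As $R_{jk}\to\infty$, the probability in (a) is at most $4P\{N(0,1)>\sqrt2z\}+o(1)$, uniformly over abundances, depths and matrices with $|S_{jk}|\le1-\eta$.*

The constant in (a) is crude. By (c), the choice $z=1.6$ already gives asymptotic coverage of at least 95%. In the example of Proposition 2 we have $R_{12}\asymp n/\log^2n$, so $\hat S_{12}$ has error $O_P(\log n/\sqrt n)$ whenever $|S_{12}|<1$.

### 3.2 Optimality

The estimator uses two columns of the table and no prior. One might hope to improve its rate by knowing the abundances, or by borrowing information from the other samples. The next theorem limits both possibilities. For nonsingular correlation matrices $S,S'$, let $\delta(S,S')$ be the norm of $dN(0,S')/dN(0,S)-1$ in $L^4(N(0,S))$.

**Theorem 3.** *Fix any abundance sequence and any depths. Consider tests of $S$ against $S'$ that may use the whole table, the sequence $\sigma$ and the index of each row.*

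*(a) Suppose $S$ and $S'$ differ only in the entries $(j,k)$ and $(k,j)$, and $|S_{jk}|\le1-\eta$. If $\delta(S,S')^2R_{jk}\le c_\eta$, the two error probabilities of every test sum to at least $c_\eta$.*

*(b) Suppose $S$ and $S'$ differ only in row and column $j$. If $\delta(S,S')^2R_j\le c$, the error probabilities sum to at least $c$. Here $c>0$ is an absolute constant.*

Let $S$ have smallest eigenvalue at least $\eta$, and change $S_{jk}$ by $\epsilon$. After whitening by $S$, the new covariance differs from the identity in two eigenvalues, each by at most $|\epsilon|/\eta$. The likelihood ratio is a smooth $L^4$-valued function of these two eigenvalues near one, so $\delta\le C|\epsilon|/\eta$ for small $|\epsilon|/\eta$. Take $\epsilon$ to be a small multiple of $(1+R_{jk})^{-1/2}$. By Theorem 3(a), every estimator of $S_{jk}$ has mean squared error at least $c_\eta/(1+R_{jk})$ at one of the two matrices. Together with Theorem 2(b), this gives, for $\eta\in(0,1)$,

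$$
\frac{c_\eta}{1+R_{jk}}\ \le\ \inf_{\tilde S_{jk}}\ \sup_{\lambda_{\min}(S)\ge\eta}E(\tilde S_{jk}-S_{jk})^2\ \le\ \frac{C_\eta}{1+R_{jk}} . \tag{5}
$$

This holds for each $\sigma$, each $J$ and each set of depths. The infimum includes estimators that know $\sigma$, and $\hat S_{jk}$ attains the upper bound without this knowledge.

## 4 Confidence regions in ordination plots

We use the projection of Ren et al. (2017). Let $\hat S$ have unit diagonal and entries $\hat S_{jk}$. Suppose its two leading eigenvalues satisfy $\lambda_1\ge\lambda_2>0$, with orthonormal eigenvectors $v_1,v_2$. The position of sample $j$ in the displayed plane is

$$
y_j(S)=(S_{j1},\dots,S_{jJ})\,\big(v_1\lambda_1^{-1/2},\ v_2\lambda_2^{-1/2}\big).
$$

Let $\mathcal E_j$ be the set of positions obtained when each $S_{jk}$, $k\ne j$, ranges over $\mathcal C_{jk}(z)$. It is a convex polygon.

**Proposition 3.** *Let $\gamma\in(0,1)$ and $z^2=8\log(3\cdot10^4J^2/\gamma)$. For all abundances, depths and $S$, the probability that some $\mathcal E_j$ misses $y_j(S)$ is at most $\gamma$. If $|S_{jk}|\le1-\eta$ for all $k\ne j$, then*
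$$
E\big[\lambda_2\operatorname{diam}(\mathcal E_j)^2;\ \lambda_2>0\big]\le C_\eta z^2\sum_{k\ne j}R_{jk}^{-1}.
$$

*Proof.* The first claim follows from Theorem 2(a) and a union bound. The projection has operator norm $\lambda_2^{-1/2}$, so the second follows from Theorem 2(b). ∎

When each of the two axes carries a fixed fraction of the trace, $\lambda_2$ is of order $J$. The squared diameter is then at most of order $\log J$ times the average of $1/R_{jk}$ over $k$.

Theorem 3(b) gives a complementary limit in the factor model. Move one vector $Y^j$ by a small $v$ within a bounded set. Only row and column $j$ of $S$ change. By Jensen's inequality, $\delta$ is at most the corresponding norm for the joint law of $(X_i,Q_{ij})$. This reduces to a Gaussian calculation in at most three dimensions and is $O(\|v\|)$. Displacements of order $R_j^{-1/2}$ therefore cannot be detected reliably, however many other samples are sequenced and however few factors there are.

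## 5 Application to sequencing depth

Under the Dirichlet process prior, $R_j\sim\alpha\log n_j$ almost surely. The best possible error then decreases like $(\log n_j)^{-1/2}$, and halving it requires roughly the fourth power of the depth. Large total counts alone cannot justify small regions in an ordination plot.

For a power law $\sigma_i\asymp i^{-1/\beta}$ with $0<\beta<1$, we have $R_j\asymp n_j^\beta$ and $R_{jk}\asymp(n_j\wedge n_k)^\beta$. The shallower sample determines the accuracy of the pair.

A rarefied table follows model (1) with smaller depths, so (5) also gives the cost of rarefying. Under a power law, rarefying a pair to its smaller depth costs only a constant factor. Rarefying the whole study to its smallest depth $n_{\min}$ multiplies the optimal mean squared error by a factor of order $\{(n_j\wedge n_k)/n_{\min}\}^\beta$. In an even community, pairwise rarefying is costly too. With $I$ equally abundant OTUs, a negligible remainder, and $\sqrt I\le n_k\le n_j\le I$, it loses a factor of order $n_j/n_k$.

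## 6 Conclusion

We have characterized the features of the dependence between communities that one table determines under all abundances. In the Gaussian model, similarity can be estimated at the same rate as if the abundances were known, and the relevant sample size is the number of shared OTUs.

Several questions remain. The general estimator in Theorem 1 comes with no rate and is not designed for computation. Theorem 2 relies on the quadratic link and on independence between OTUs, and its optimality holds up to constants. We have not determined when the values of $S$, beyond their signs and ranking, are learnable under an unknown monotone link. It is also open whether some prior on the abundances gives a posterior with the guarantees of Theorem 2.

## S1 Proof of Theorem 1

**(i) implies (ii).** A draw from $\nu_{\alpha,\beta}$ is almost surely infinite and summable. Condition on it.

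**(ii) implies (iii).** Let $F_\theta\sim_\beta F_{\theta'}$. Replacing $W$ by $bW$ does not change (1), so we may assume that both laws have the same spectral measure $\Lambda$. Take $\alpha=1/E[|W|^\beta;W\ne0]$ under $\theta$, and define $\alpha'$ in the same way under $\theta'$. The nonzero vectors $\sigma_iW_i$, before normalization, form Poisson processes with intensities $\mu$ and $\mu'$. The conditional law of the table depends only on this process.

Replacing $\nu_{\alpha,\beta}$ by $\alpha\sigma^{-1-\beta}\mathbb I(\sigma<1)d\sigma$ changes $\mu$ by a finite signed measure. So does then replacing the condition $\sigma<1$ by $\sigma|W|<1$, because

$$
E\Big[\Big|\int_1^{1/|W|}\sigma^{-1-\beta}d\sigma\Big|;\ W\ne0\Big]<\infty .
$$

In polar coordinates, with $r=\sigma|W|$, the resulting intensity is $r^{-1-\beta}\mathbb I(r<1)\,dr\otimes\Lambda$. The same holds for $\mu'$. Hence $\mu$ and $\mu'$ exceed $\mu\wedge\mu'$ by finite measures, and both Poisson laws dominate a positive multiple of the Poisson law with intensity $\mu\wedge\mu'$. Under that law the estimator in (ii) converges in probability to both $\psi(\theta)$ and $\psi(\theta')$. They are therefore equal.

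**(iii) implies (i).** In this part, constants may depend on the parameter values and the realization, but not on $t$, $u$ or $n$.

*Step 1: the estimator.* Let $\chi(x)=1\wedge x^2$. For $u\in[0,1]^J$ let $g_u(x)=\exp(-\langle u,x\rangle/|x|)$, with $g_u(0)=0$. For an array $p=(p_i)$ of vectors whose columns are probability distributions, and for $\theta\in\Theta$, $v\in(0,\infty)^J$ and $t>0$, put

$$
\begin{aligned}
N(t)&=\sum_i\int\chi(t|vp_i||w|)\,F_\theta(dw),\\
D(t,u)&=\sum_i\int\chi(t|vp_i||w|)\{g_u(vp_i)-g_u(w)\}\,F_\theta(dw).
\end{aligned}
$$

We write $N,D$ for the true array $p_i=(P_i^1,\dots,P_i^J)$, and $\hat N,\hat D$ for the empirical frequencies $\hat p$. The latter are functions of the table.

The second moment of $F_\theta$ is lower semicontinuous in $\theta$. We can therefore exhaust $\Theta$ by increasing compact sets $\Theta_m$ on which it is at most $m$. Let $\Xi_m=\Theta_m\times[1/m,m]^J$. The series above converge uniformly on $\Xi_m$ and have continuous terms, so $N(t)$ and $D(t,u)$ are continuous there.

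The maps $x\mapsto\chi(a|x|)$ and $x\mapsto\chi(a|x|)g_u(x)$ are locally Lipschitz on the orthant, with gradients bounded by $Ca^2|x|$. Since $\sum_i(|p_i|+|\hat p_i|)=2J$, on $\Xi_m$ we have

$$
|\hat N(t)-N(t)|+|\hat D(t,u)-D(t,u)|\le C_m\,t^2\max_i|\hat p_i-p_i|. \tag{S1}
$$

Let $n_*=\min_jn_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the maximum in (S1) is almost surely $O(n_*^{-1/3})$. So (S1) tends to zero uniformly over $t\le n_*^{1/8}$.

Let $m_n$ be the least $m$ for which some $(\theta,v)\in\Xi_m$ satisfies

$$
|\hat D(t,u)|\le m\{1+\hat N(t)\}^{2/3}\qquad\text{for all } t\le n_*^{1/8}\text{ and all }u .
$$

It exists because $|\hat D|\le\hat N$ and $\hat N$ is at most the number of rows. Let $(\hat\theta_n,\hat v_n)$ be such a pair. The estimator is $\psi(\hat\theta_n)$. There are countably many tables, so the choice is measurable.

*Step 2: fluctuations.* Let $\theta_0$ be the true value. Put $x_i=\sigma_iW_i$ and $L(t)=\sum_iP(t|x_i|>1)<\infty$, and let

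$$Z(A)=\sum_i\{\mathbb I(x_i\in A)-P(x_i\in A)\}.$$

Let $\mathcal A$ consist of the intersections of the orthant with at most two open half-spaces. This is a Vapnik–Chervonenkis class. Symmetrization, followed by the entropy bound conditionally on the points, gives for every Borel set $O$

$$
E\sup_{A\in\mathcal A}|Z(A\cap O)|\le C\Big\{\sum_iP(x_i\in O)\Big\}^{1/2}
$$

(van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). Take $O$ to be the increasing union of the sets $\{t|x|>1\}$ over those $t$ with $L(t)\le2^m$. The supremum then exceeds $2^{2m/3}$ with probability at most $C2^{-m/6}$. Hence, almost surely,

$$
|Z(A)|\le C\{1+L(t)\}^{2/3}\quad\text{for all } t>0 \text{ and all }A\in\mathcal A\text{ with }A\subset\{t|x|>1\}. \tag{S2}
$$

We work on this event. Given any $(\theta,v)$, let $b=(v_j/M_j)_j$, so that $vp_i=bx_i$. Treat $b$ as a constant, let $W\sim F_{\theta_0}$ and $W'\sim F_\theta$ be independent, and put $V=bW$ and

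$$
G(t)=\sum_iE\,\chi(t\sigma_i|V||W'|),\qquad
d(t,u)=\sum_iE\big[\chi(t\sigma_i|V||W'|)\{g_u(V)-g_u(W')\}\big].
$$

We have

$$\chi(x)=\int_0^1\mathbb I(x>r)\,2r\,dr,\qquad g_u(x)=\int_0^\infty\mathbb I(\langle u,x\rangle<y|x|)\,e^{-y}dy.$$

Thus $N-G$ and the two terms of $D-d$ are averages, with weights bounded by one, of values $Z(A)$ with $A\in\mathcal A$ and $A\subset\{t|w||x|\max_jb_j>r\}$. Apply (S2), then Jensen's inequality in $(r,w)$, and then $\chi(ax)\le(1\vee a^2)\chi(x)$. This gives

$$
|N(t)-G(t)|+|D(t,u)-d(t,u)|\le C\{1+G(t)\}^{2/3}. \tag{S3}
$$

In particular $1+N(t)$ and $1+G(t)$ are within constant factors of each other.

*Step 3: limit points.* At $\theta=\theta_0$ and $v=(M_j)_j$, the vectors $V$ and $W'$ are exchangeable, so $d=0$. By (S3) and (S1), the sequence $m_n$ is bounded. Hence $(\hat\theta_n,\hat v_n)$ stays in one compact set $\Xi_m$. Let $(\theta,v)$ be a limit point. By (S1) and continuity it satisfies $|D|\le m(1+N)^{2/3}$ for all $t,u$. By (S3),

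$$
|d(t,u)|\le C\{1+G(t)\}^{2/3}\qquad\text{for all }t,u. \tag{S4}
$$

We show that (S4) forces $F_{\theta_0}\sim_\beta F_\theta$ for some $\beta\in[0,1)$. Condition (iii) then gives $\psi(\theta)=\psi(\theta_0)$ at every limit point, which proves (i).

*Step 4: the Dirichlet series.* Let $\zeta(z)=\sum_i\sigma_i^z$ and let $\beta\in[0,1]$ be its abscissa of convergence. Define

$$
B_u(z)=E\big[|V|^z|W'|^z\{g_u(V)-g_u(W')\};\ V\ne0,\ W'\neq0\big].
$$

This function is analytic for $0<\operatorname{Re}z<2$ and continuous as $z\downarrow0$. A measure on the simplex is determined by its Laplace transform on $[0,1]^J$. So if $B_u(\beta')=0$ for all $u$, then $F_{\theta_0}\sim_{\beta'}F_\theta$.

For $0<\operatorname{Re}z<2$ we have $\int_0^\infty\chi(at)t^{-z-1}dt=2a^z/\{z(2-z)\}$. Fubini's theorem gives, for $\beta<\operatorname{Re}z<2$,

$$
\int_0^\infty \frac{d(t,u)}{t^{z+1}}\,dt=\frac{2\zeta(z)B_u(z)}{z(2-z)},\qquad
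\int_0^\infty \frac{G(t)}{t^{z+1}}\,dt=\frac{2\zeta(z)\,E|V|^z\,E|W'|^z}{z(2-z)}. \tag{S5}
$$

Also $|d(t,u)|\le G(t)\le C_\gamma t^\gamma$ for every $\gamma\in(\beta,2]$, since $\chi(x)\le x^\gamma$.

Suppose $\beta=0$. For $0<z<1$, apply (S4) and Jensen's inequality for the probability measure $zt^{-z-1}dt$ on $[1,\infty)$, and use $|d|\le Ct^2$ on $(0,1)$. Then (S5) gives

$$\zeta(z)|B_u(z)|\le C\{1+\zeta(z)\}^{2/3}.$$

As $z\downarrow0$ we have $\zeta(z)\to\infty$, so $B_u(0)=0$ for all $u$.

Suppose $\beta>0$. By (S4) and the bounds on $G$, the first integral in (S5) is analytic on the wider strip $2\beta/3<\operatorname{Re}z<2$. If every $B_u$ vanishes identically, then $F_{\theta_0}\sim_{1/2}F_\theta$. Otherwise, division by some $B_u$ extends $\zeta$ meromorphically to a neighborhood of $\beta$.

Landau's theorem states that a Dirichlet series with nonnegative coefficients is singular at the real point of its line of convergence (Widder, 1941, Chapter II, Theorem 5b). Hence $\beta$ is a pole of $\zeta$. Since $\zeta(z)\le1$ for real $z\ge1$, it follows that $\beta<1$. Each $\zeta B_u$ is analytic at $\beta$, so $B_u(\beta)=0$ for all $u$. ∎

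## S2 Proof of Proposition 1

Tilt the law of $W$ by $W_j^\beta\,\mathbb I(W_j>0)$. The tilted law of the ratios $(W_k/W_j)_k$ is determined by $\Lambda_\beta$, because it is defined by expectations of functions that are homogeneous of degree $\beta$. Replacing $W$ by $bW$ only rescales the ratios.

**(b)** Metrize the links by convergence in Gaussian measure. By Helly's theorem and Fatou's lemma, the links for which the stated expectation is at most $m$ form a compact set. Convergent monotone links converge at continuity points of the limit, so the family is weakly continuous. It is therefore a score model, and signs and ranking are locally constant on it.

Under the tilt, $Q_j$ has a density $\pi$ proportional to $h(x)^\beta e^{-x^2/2}$ on $(0,\infty)$, the same for every $j$. The tilted probability that $W_k/W_j>0$ is

$$
\int_0^\infty P\Big\{N(0,1)\le \frac{S_{jk}\,x}{\sqrt{1-S_{jk}^2}}\Big\}\,\pi(x)\,dx. \tag{S6}
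$$

This number is invariant under $\sim_\beta$. It is the same strictly increasing function of $S_{jk}$ for all pairs, with value $1/2$ at zero. Hence condition (iii) holds.

**(a)** Under the tilt, the probability of $0<Q_k/Q_j<\epsilon$ is of order $\epsilon$ as $\epsilon\downarrow0$. The probability of $0<W_k/W_j<\epsilon$ is therefore of order $\epsilon^{1/a}$. Rescaling does not change the exponent, so $\sim_\beta$ preserves $a$. It then preserves $\pi$, and by (S6) it preserves $S$.

**(c)** Tilting by $W_1^\beta$ shifts the mean of the Gaussian vector $(Q_k-Q_1)_k$ and keeps its covariance. The tilted law determines $\Lambda_\beta$, since $W_1>0$. Any difference of means can be removed by the choice of $b$. So $\sim_\beta$ holds exactly when these covariances agree, that is, when the variances $\operatorname{var}(Q_j-Q_k)$ agree. This calculation is familiar from Kabluchko et al. (2009).

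**(d)** Given $F$ and $F'$, let $F_\epsilon=(1-\epsilon)F+\epsilon F'$ for $0<\epsilon<1$. The measure $\Lambda_{1/2}(F_{1-\epsilon})$ has a density $f$ with respect to $\Lambda_0(F_\epsilon)$ that is bounded above and away from zero. Let $F''$ be the law of $f(U)^2U$ with $U\sim\Lambda_0(F_\epsilon)$. Then $F_\epsilon\sim_0F''\sim_{1/2}F_{1-\epsilon}$. A learnable $\psi$ therefore satisfies $\psi(F_\epsilon)=\psi(F_{1-\epsilon})$. Let $\epsilon\downarrow0$. ∎

## S3 Proof of Proposition 2

Write $\rho=S_{12}$ and $\nu=\nu_{\alpha,0}$, and let $\operatorname{Poi}(r;\lambda)$ be the Poisson mass function. For a row $r=(r_1,r_2)$ and $t\in(0,\infty)^2$, put

$$
\kappa_\rho(r;t)=\int E_\rho\prod_{j=1}^2\operatorname{Poi}(r_j;t_j\sigma W_j)\,\nu(d\sigma),\qquad
\Psi_\rho(t)=\int E_\rho\big(1-e^{-\sigma\langle t,W\rangle}\big)\,\nu(d\sigma).
$$

The Gamma augmentation of James et al. (2009) and Mecke's formula show that the likelihood of a table with $K$ rows is proportional to

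$$
\mathcal L(\rho)=\iint e^{-\Psi_\rho(t)}\prod_{\text{rows }r}\kappa_\rho(r;t)\,\frac{dt_1\,dt_2}{t_1t_2}.
$$

The points $\sigma_iW_{ij}$ have intensity $(\alpha/2)x^{-1}e^{-x/2}$ on $(0,\infty)$. Dropping the other Poisson factor gives, when $r_j\ge1$,

$$
\kappa_\rho(r;t)\le\frac{\alpha}{2r_j}\Big(\frac{2t_j}{1+2t_j}\Big)^{r_j}. \tag{S7}
$$

Moreover, $\Psi_\rho(t)$ lies between the maximum and the sum of the two numbers $(\alpha/2)\log(1+2t_j)$. Let $e_1,e_2$ be the two singleton rows and $f_1,f_2$ their multiplicities. Let $m_i=n_{i1}+n_{i2}$.

*Upper bound for $\rho\ge-1+\eta$.* For $r=e_1$, the gap in (S7) is

$$
\int E_\rho\big[t_1\sigma W_1e^{-t_1\sigma W_1}(1-e^{-t_2\sigma W_2})\big]\,\nu(d\sigma). \tag{S8}
$$

Suppose $t_1\le t_2$. If $t_1\le1$, then (S7) is at most $\alpha/3$. If $t_1>1$, restrict (S8) to $t_1\sigma\in[1/2,1]$ and $W\in[1,2]^2$, which shows that the gap is at least $c_\eta\alpha$. By symmetry, there is $\gamma\in(0,1)$ such that $\kappa_\rho(e_1;t)\kappa_\rho(e_2;t)\le(1-\gamma)\alpha^2/4$ for all $t$.

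Keep one such pair of factors under the integral, where (S7) and the lower bound on $\Psi_\rho$ make it converge. For $f_1,f_2\ge1$ we get

$$
\mathcal L(\rho)\le C(\alpha/2)^K(1-\gamma)^{f_1\wedge f_2}.
$$

*Lower bound near $-1$.* The integral $\int y\sigma e^{-y\sigma}\nu(d\sigma)$ is bounded in $y$. So (S8) is at most $CP_\rho(Q_1>0,Q_2>0)$, which tends to zero as $\rho\downarrow-1$. Given $\gamma'>0$, there is therefore a nondegenerate compact interval $I\subset(-1,1)$ on which $\kappa_\rho(e_j;t)\ge e^{-\gamma'}\alpha/2$, for $t\in[n,2n]^2$ and large $n$.

For a row with total $m\ge2$, restrict the integral defining $\kappa_\rho$ to $\sigma\in[m/(4n),m/(2n)]$ and $t_j\sigma W_j\in[r_j+1,r_j+2]$. Each $W_j$ then ranges over an interval in $(0,8]$ of length at least $1/m$, where the joint density is bounded below for $\rho\in I$. Each Poisson factor is at least $cm^{-1/2}$. Hence $\kappa_\rho(r;t)\ge cm^{-3}\ge m^{-C}\alpha/2$. Integrating over $[n,2n]^2$ gives

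$$
\inf_{\rho\in I}\mathcal L(\rho)\ge(\alpha/2)^K\exp\Big\{-\gamma'(f_1+f_2)-C\log n-C\sum_{i:\,m_i\ge2}\log m_i\Big\}.
$$

*The data.* Let $i_0=\lfloor n/\log^2n\rfloor$. Direct summation gives

$$\sum_{i\le i_0}\sqrt{n\sigma_i}+\sum_{i>i_0}(n\sigma_i)^2=O(i_0).$$

Given the scores, the first two factorial moments of $m_i$ are at most $n\sigma_i|W_i|/(M_1\wedge M_2)$ and its square. Since $M_1\wedge M_2>0$ almost surely,

$$\sum_{i\le i_0}\sqrt{m_i}+\sum_{i>i_0}m_i(m_i-1)=O_P(i_0).$$

It follows that $\sum_{m_i\ge2}\log m_i=O_P(i_0)$ and that $f_j=\sum_{i>i_0}n_{ij}+O_P(i_0)$. By Chebyshev's inequality, $\sum_{i>i_0}\sigma_iW_{ij}\sim c/\log n$ in probability. Hence $f_j\sim cn/(M_j\log n)$.

The log posterior odds of $\{\rho\ge-1+\eta\}$ against $I$ are therefore at most

$$
-\gamma(f_1\wedge f_2)+\gamma'(f_1+f_2)+O_P(n/\log^2n).
$$

For small $\gamma'$ this tends to $-\infty$ in probability on an event whose probability is arbitrarily close to one. ∎

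## S4 Proof of Theorem 2

### S4.1 From Poisson to multinomial sampling

Given the scores, attach to each OTU $i$ and sample $l$ two independent Poisson processes of rate $\sigma_iW_{il}$, one for each half. Let $T_l$ be the time of arrival number $n_l+1$ in sample $l$. Then $T_l=\Gamma_l/(2M_l)$, where the $\Gamma_l\sim\text{Gamma}(n_l+1,1)$ are independent of each other and of the scores.

The first $n_l$ arrivals form the multinomial column. Given $T_l$, their unordered times are independent and uniform on $(0,T_l)$. So the marks in Step 1 can be taken to be the arrival times divided by $t_l=\xi_lT_l$. The same formulas define the procedure at any fixed times $t_j,t_k$, and at fixed times the OTUs are independent.

**Lemma 1.** *Let $A(t_j,t_k)$ be jointly measurable events, determined by the scores and the Poisson processes, with probability at most $\epsilon$ for all fixed times. Then $P\{A(\xi_jT_j,\xi_kT_k)\}\le10^4\sqrt\epsilon$.*

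*Proof.* Let $q_l(x)=P(x\le\log T_l\le x+1)$. Integrating out $\xi_j$ and $\xi_k$ bounds the probability by

$$
\iint\min\{\epsilon,q_j(x),q_k(y)\}\,dx\,dy\le\sqrt\epsilon\int q_j^{1/4}\int q_k^{1/4}.
$$

It suffices to show that $\int q_j^{1/4}\le100$. Drop the subscript $j$. Condition on $\ell$ being the first index with a positive score, an event of probability $2^{-\ell}$. Put $\bar\sigma=\sum_{i\ge\ell}\sigma_i$, so that $E(M\mid\ell)\le\bar\sigma$.

For $\lambda>0$ let $w=1\vee\lambda\sigma_\ell$. We have $\{1+(1+2y)^{-1/2}\}/2\le e^{-(1\wedge y)/5}$, and $1\wedge\lambda\sigma_i\ge\lambda\sigma_i/w$ for $i>\ell$. Therefore

$$
E(e^{-\lambda M}\mid\ell)\le w^{-1/2}\exp\Big(\frac15-\frac{\lambda\bar\sigma}{5w}\Big)\le e^{1/5}\Big(\frac5{2e\lambda\bar\sigma}\Big)^{1/2}.
$$

Markov's inequality with $\lambda=1/(x\bar\sigma)$ gives

$$
P(M\le x\bar\sigma\mid\ell)\le3.2\sqrt x. \tag{S9}
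$$

Let $V=2T\bar\sigma/n=(\Gamma/n)(\bar\sigma/M)$. Then $E(1/V\mid\ell)\le1$. By (S9) and $E\sqrt{\Gamma/n}\le\sqrt2$, also $P(V\ge v\mid\ell)\le5v^{-1/2}$. After a translation, the conditional version of $q$ is thus at most $\min(1,e^{x+1},5e^{-x/2})$. The fourth root of this function has integral $13+2\log5<17$. Hence $\int q^{1/4}\le17\sum_{\ell\ge1}2^{-\ell/4}<100$. ∎

### S4.2 Expected values

Let $\vartheta$ be uniform on the circle, and put

$$U=U_1=\{(\cos\vartheta)^+\}^2,\qquad U_2=\{\cos(\vartheta-\arccos\rho)^+\}^2.$$

Let $(W_1,W_2)$ be an independent score pair with Gaussian correlation $\rho$. Define

$$
\begin{aligned}
\Phi(v)&=2\sum_iE\big(1-e^{-v\sigma_iUW_1}\big),\\
m_\rho(t,v)&=2\sum_iE\big(1-e^{-t\sigma_iUW_1}\big)\big(1-e^{-v\sigma_iUW_2}\big),
\end{aligned}
$$

and $R(t,v)=\sum_i(1\wedge t\sigma_i)(1\wedge v\sigma_i)$. Write $\rho_0=S_{jk}$. Fix times with $t_j=t\ge u=t_k$; the procedure is symmetric in $j$ and $k$. From here on we index the statistics by the times $v_l=s_lt_l$. In the Poisson construction they are defined for all $v_l>0$.

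**Lemma 2.** *Let $\mu_\rho(v)=\{m_\rho(t,v)+m_\rho(u,v)\}/2$. Then, OTU by OTU,*
$$EK_l(v)=\Phi(v),\qquad EX(v,v)=\mu_{\rho_0}(v),\qquad EH_\rho(v,v)=\mu_\rho(v).$$

*Proof.* The events $\{U_1>x\}$ and $\{U_2>y\}$ are arcs of lengths $\pi\operatorname{arc}(x)$ and $\pi\operatorname{arc}(y)$, with centers at distance $\arccos\rho$. Hence

$$
\operatorname{arc}(x)=2P(U>x),\qquad\omega_\rho(\operatorname{arc}(x),\operatorname{arc}(y))=2P(U_1>x,\ U_2>y).
$$

First arrival times are conditionally independent and exponential. This gives the first two identities, and also

$$
E\,\omega_\rho(a_{il},b_{il})=2E\big(1-e^{-t_l\sigma_iU_1W_{il}}\big)\big(1-e^{-v\sigma_iU_2W_{il}}\big).
$$

In polar coordinates, $(W_1,W_2)$ has the law of $Z\,(U_1,U_2)$ with an independent $Z\sim\chi^2_2$. Likewise $W_{il}$ has the law of $ZU'$, where $U'$ is an independent copy of $U$. So $W_{il}(U_1,U_2)$ has the law of $U'(W_1,W_2)$, which gives the third identity. ∎

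**Lemma 3.** *The function $m_\rho(t,v)$ is nondecreasing in $\rho$, and $cR(t,v)\le m_1(t,v)\le CR(t,v)$ for absolute constants. For $|\rho|\le1-\eta/2$ we have $\partial_\rho m_\rho(t,v)\ge c_\eta R(t,v)$.*

*Proof.* The upper bound follows from $1-e^{-\lambda W}\le(1\wedge\lambda)(1+W)$. For the lower bound, restrict to $UW_1\ge1$.

With independent standard exponentials $E_1,E_2$, put $x_i=\{E_1/(t\sigma_iU)\}^{1/2}$ and $y_i=\{E_2/(v\sigma_iU)\}^{1/2}$. Then $m_\rho=2\sum_iP(Q_1>x_i,\,Q_2>y_i)$. The derivative in $\rho$ of a bivariate normal orthant probability is the density at its corner (Plackett, 1954). This density is nonnegative, and is at least $c_\eta$ on $[0,1]^2$ for the stated $\rho$. Finally, restricting to $U\ge1/2$ gives $P(x_i\le1,\,y_i\le1)\ge c(1\wedge t\sigma_i)(1\wedge v\sigma_i)$. ∎

The next lemma shows that matching richness aligns the two samples accurately enough, even when the ratio of their times is poorly determined.

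**Lemma 4.** *If $t\ge u$ and $|\Phi(v)-\Phi(u)|\le\epsilon\Phi(u)$ with $\epsilon\le1/2$, then $|m_\rho(t,v)-m_\rho(t,u)|\le2\epsilon\,m_1(t,u)$ for every $\rho$.*

*Proof.* The functions $\Phi$, $m_\rho(t,\cdot)$ and $\Phi-m_\rho(t,\cdot)$ are nondecreasing and concave, and vanish at zero. So the left side is at most $\epsilon\Phi(u)$. This suffices if $m_1(t,u)\ge\Phi(u)/2$.

Otherwise $2\Phi(u)-\Phi(2u)=m_1(u,u)<\Phi(u)/2$, so $\Phi(2u)>3\Phi(u)/2$ and $v<2u$. By concavity, the slope of $\Phi$ between $u$ and $v$ is at least $\Phi(u)/(2u)$. Hence $|v/u-1|\le2\epsilon$. Concavity also gives $|m_\rho(t,v)-m_\rho(t,u)|\le|v/u-1|\,m_\rho(t,u)$. ∎

### S4.3 Coverage and length

Let $Y$ be a sum of independent $[0,1]$-valued variables with mean $\mu<\infty$. Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give

$$
P\big(|\sqrt Y-\sqrt\mu|\ge y\big)\le2e^{-y^2}. \tag{S10}
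$$

**Part (a).** At fixed times, the choice $v_j=v_k=u$ is allowed in Step 3. By Lemma 2 and (S10), applied to four sums with $y=z/2$, we have $P\{\Delta(\rho_0)>z\}\le8e^{-z^2/4}$. Now apply Lemma 1.

**Part (b).** Let $r=R(t,u)$ and $y\ge1$. We claim that at fixed times, with probability at least $1-20e^{-y^2}$,

$$
\Delta(\rho)\le y\quad\Longrightarrow\quad|\rho-\rho_0|\le C_\eta\,y/\sqrt r . \tag{S11}
$$

Put $\rho_\pm=\rho_0\pm Ly/\sqrt r$, where $L=L_\eta$ is chosen below. The claim is trivial unless $y/\sqrt r$ is smaller than a constant depending on $\eta$. Since $\Phi(u)\ge m_1(t,u)\ge cr$, we may assume that $y\le\sqrt r$, $y\le\sqrt{\Phi(u)}/14$ and $|\rho_\pm|\le1-\eta/2$.

The function $\Phi$ increases continuously from $0$ to $\infty$. Define $v_\pm$ by $\sqrt{\Phi(v_\pm)}=\sqrt{\Phi(u)}\pm3y$. Apply Lemma 4 to $(t,u)$ and to $(u,u)$, with $\epsilon=7y/\sqrt{\Phi(u)}$. This gives

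$$
|\mu_\rho(v_\pm)-\mu_\rho(u)|\le14y\sqrt{m_1(t,u)}\le Cy\sqrt r\qquad\text{for all }\rho. \tag{S12}
$$

Consider ten sums: $K_j$ and $K_k$ at $v_-,u,v_+$, together with $X(v_\pm,v_\pm)$, $H_{\rho_+}(v_-,v_-)$ and $H_{\rho_-}(v_+,v_+)$. By (S10), with the stated probability the square root of each differs by less than $y$ from the square root of its mean. The last four have means at most $Cr$, so they are then within $Cy\sqrt r$ of their means.

Suppose $\Delta(\rho)\le y$, with the minimum attained at $v=(v_j,v_k)$. We have $v_k\le u$, and one of $v_j,v_k$ is at least $u$. So the smaller of the two numbers $\sqrt{K_l(v_l)}$ is below $\sqrt{\Phi(u)}+y$, and the larger is above $\sqrt{\Phi(u)}-y$. They differ by at most $y$, so both are strictly within $2y$ of $\sqrt{\Phi(u)}$. By monotonicity of $K_l$, both $v_j$ and $v_k$ lie in $[v_-,v_+]$.

If $\rho\ge\rho_+$, monotonicity of $H$ and $X$, together with (S12), gives

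$$
\mu_{\rho_+}(u)-Cy\sqrt r\ \le\ H_\rho(v)\ \le\ \big(\sqrt{X(v)}+y\big)^2\ \le\ \mu_{\rho_0}(u)+Cy\sqrt r .
$$

Here $C$ does not depend on $L$. Lemma 3 gives $\mu_{\rho_+}(u)-\mu_{\rho_0}(u)\ge c_\eta Ly\sqrt r$, a contradiction for large $L$. If $\rho\le\rho_-$, the same argument applies with $X(v)\le(\sqrt{H_\rho(v)}+y)^2$. This proves (S11).

If $y\ge z$ and $\Delta(\rho_0)\le y$, then $\hat S_{jk}$ and all points with $\Delta\le z$ satisfy $\Delta\le y$. At the actual times $t_l=\xi_lT_l$, put

$$Z=R(t_j,t_k)^{1/2}\sup_{\rho\in\mathcal C_{jk}(z)}|\rho-\rho_0|.$$

The fixed-time bound in part (a), (S11) and Lemma 1 give $P(Z>C_\eta y)\le Ce^{-y^2/8}$ for all $y\ge z$. Hence $\|Z^2\|_3\le C_\eta z^2$. Furthermore,

$$
\frac{R_{jk}}{R(t_j,t_k)}\le\prod_{l\in\{j,k\}}\Big(1\vee\frac{n_l}{t_l}\Big)\le\prod_{l\in\{j,k\}}\Big(1+2eM_l\frac{n_l}{\Gamma_l}\Big).
$$

The last product has $L^{3/2}$ norm bounded by an absolute constant. Indeed, $\|M_l\|_3\le\|W_1\|_3$, the $\Gamma_l$ are independent of each other and of the scores, and $E(n_l/\Gamma_l)^{3/2}$ is bounded over $n_l\ge1$. Hölder's inequality completes part (b).

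**Part (c).** Take any sequence of configurations with $R_{jk}\to\infty$, and let $m=\lfloor R_{jk}^{1/3}\rfloor$. Let $\tilde M_l$ be the conditional mean of $M_l$ given the first $m$ score vectors. In the notation of Lemma 1, for $\ell\le m$,

$$E\{(M-\tilde M)^2\mid\ell\}\le C\sigma_m\bar\sigma\le \frac{C\bar\sigma^2}{m-\ell+1}.$$

Together with (S9), this gives $\tilde M_l/M_l\to1$ in probability. Since $n_l\ge R_{jk}$, also $T_l/\tilde T_l\to1$, where $\tilde T_l=n_l/(2\tilde M_l)$. The variable $\log\xi_l$ is independent and uniform. So replacing $\xi_lT_l$ by $\tilde t_l=\xi_l\tilde T_l$ changes the joint law of the times and the processes by $o(1)$ in total variation.

Condition on $\xi_j,\xi_k$ and the first $m$ OTUs. The times $\tilde t_l$ are now fixed, and the remaining OTUs keep their laws. Since $E\tilde M_l=1/2$, we have $R(\tilde t_j,\tilde t_k)/m^2\to\infty$ in probability.

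Take $v_j=v_k=\tilde t_j\wedge\tilde t_k$ and $\rho=\rho_0$, and consider either pair of sums compared in Step 3. By Lemmas 2 and 3, their parts $Y,Y'$ over $i>m$ have a common mean $\mu\ge c_\eta R(\tilde t_j,\tilde t_k)-m$. The difference of the square roots of the full sums is therefore

$$\frac{Y-Y'}{2\sqrt\mu}+o_P(1).$$

The variable $Y-Y'$ is a sum of independent centered terms bounded by one. Its variance is at most $2\mu$, because $(x-x')^2\le x+x'$ on $[0,1]^2$. By Lindeberg's theorem, every limit law of the difference is centered normal, possibly degenerate, with variance at most $1/2$. A union bound over the two comparisons proves (c). ∎

## S5 Proof of Theorem 3

**(a)** Choose $p=p_\eta>0$ with $P_S(Q_j\ge1,\,Q_k\ge1)\ge p$. The variable $\sum_i\sigma_i\mathbb I(W_{ij}\ge1,\,W_{ik}\ge1)$ lies in $[0,1]$ and has mean at least $p$. So $M_j\wedge M_k\ge p/2$ with probability at least $p/2$. In the construction of Section S4.1, Markov's inequality then shows that

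$$A=\{T_j\le8n_j/p,\ T_k\le8n_k/p\}$$

has probability at least $p/4$ under $S$.

Consider an auxiliary experiment. For each $i$, it reveals all $Q_{il}$ with $l\ne j,k$, and the numbers of arrivals up to times $8n_j/p$ and $8n_k/p$ in samples $j$ and $k$. The event $A$ is observable in this experiment. On $A$, the indexed table can be generated from it without knowing $S$: subsample columns $j$ and $k$, and draw the others from the revealed scores. The error probabilities of any test therefore sum to at least $p/4$ minus the total variation distance between the two auxiliary laws.

Fix an OTU and drop its index. Let $N_j,N_k$ be its two counts and $Q_*$ the revealed coordinates. Write $Q_{-l}$ for $Q$ without coordinate $l$. Put $I_l=\mathbb I(N_l>0)$ and $\ell_l=1\wedge(16n_l\sigma_i/p)$, so that

$$
E(I_l\mid Q)\le\ell_l(1+W_l). \tag{S13}
$$

All expectations are under $S$. Let $s=dN(0,S')/dN(0,S)-1$ and $\bar s=E(s\mid Q_*,N_j,N_k)$. The $\chi^2$ divergence for this OTU is $E\bar s^2$. The laws of $Q_{-j}$ and $Q_{-k}$ are the same under $S$ and $S'$, so $E(s\mid Q_{-j})=E(s\mid Q_{-k})=0$. We show that

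$$
E\bar s^2\le C\delta^2\ell_j\ell_k. \tag{S14}
$$

Let $\mathcal G$ be generated by $(Q_{-k},N_j)$, and let $q_k=E(I_k\mid\mathcal G)=E(I_k\mid Q_{-k})$. Then $E(s\mid\mathcal G)=0$. For any function $Z\ge0$ of $(Q_*,N_j)$, the inequalities of Jensen and Cauchy–Schwarz give

$$
E[Z(1-I_k)\bar s^2]\le E\Big[Z\,\frac{\operatorname{cov}(s,I_k\mid\mathcal G)^2}{1-q_k}\Big]\le E[Zq_ks^2]. \tag{S15}
$$

Put $p_l=E(I_l\mid Q_*)$, and split $E\bar s^2$ into four kinds of contribution.

1. Both counts are positive. By Jensen's inequality the contribution is at most $E[I_jI_ks^2]$.
2. Exactly one count is positive, say $N_j$. By (S15) with $Z=I_j$, it is at most $E[I_jq_ks^2]$.
3. Both counts are zero and some $p_l$ exceeds $1/4$, say $p_j$. By (S15) with $Z=4p_j$, it is at most $4E[p_jq_ks^2]$.
4. Both counts are zero and $p_j,p_k\le1/4$. Then $P(I_j=I_k=0\mid Q_*)\ge1/2$. The two centering identities give $E[s(1-I_j)(1-I_k)\mid Q_*]=E[sI_jI_k\mid Q_*]$. So the contribution is at most $2E[I_jI_ks^2]$.

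The counts are independent given $Q$. The variables $1+W_l$ and their conditional expectations are bounded in $L^4$, and $\|s^2\|_2=\delta^2$. By (S13) and Hölder's inequality, each of the four bounds is at most $C\delta^2\ell_j\ell_k$. This proves (S14).

The OTUs are independent, so the $\chi^2$ divergence of the auxiliary experiment is at most $\exp(C_\eta\delta^2R_{jk})-1$. For small $c_\eta$, the total variation distance is at most $p/8$.

**(b)** Use the same construction for sample $j$ alone, with $p=P(Q_j\ge1)$, and reveal $Q_{-j}$. Again $E(s\mid Q_{-j})=0$. Jensen's inequality on $\{N_j>0\}$ and the argument for (S15) on $\{N_j=0\}$ give

$$E\bar s^2\le E[I_js^2]+E[E(I_j\mid Q_{-j})\,s^2]\le C\delta^2\ell_j.$$

The total divergence is at most $\exp(C\delta^2R_j)-1$, and the conclusion follows as before. ∎
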